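# Universal Approximation Theorems with Prescribed Orbits, Targets and Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kratsios showed that an architecture on a separable infinite-dimensional Banach space is a universal approximator exactly when its networks contain a dense orbit of a linear operator. Neither this theorem nor Grivaux's prescribed-orbit theorem, on which it rests, says when the orbit comes near a given function. We prove that the orbit, a sequence of targets, and the times at which the targets are approximated can be prescribed simultaneously. On every such space, times with gaps at least $t^\alpha$, where $\alpha>1/3$, are allowed, and the errors are of order $\exp(-t^c)$. As a consequence, one orbit of networks approximates any given compact set at a rate controlled by its metric entropy.

On $L^p$, $C([0,1]^m)$ and similar spaces we obtain a complete characterization: a sequence of times is allowed if and only if its gaps tend to infinity.

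**Keywords:** Universal Approximation, Hypercyclic Operators, Prescribed Orbits, Metric Entropy.

**Mathematics Subject Classification (2020):** 47A16, 41A46, 41A65, 68T07.

## 1 Introduction

The theorems of Cybenko [10] and Hornik [16] state that certain families of neural networks are dense. Kratsios [19, Theorem 2.2] gave density a dynamical form. On a separable function space homeomorphic to an infinite-dimensional Banach space, an architecture is universal exactly when each of its networks starts a dense orbit of networks under a continuous map. On a Banach space the map can be linear, provided the first network is non-zero. A Fréchet space version appears in [20].

This characterization raises two questions. The first concerns order. Its proof uses Grivaux's theorem [13] that every countable, dense, linearly independent set is an orbit. That is an equality of sets, and it does not control the order in which the elements are visited. The second concerns speed. A dense orbit may take arbitrarily long to approximate a given class of functions, so the characterization carries no rate.

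We address both questions. On every separable infinite-dimensional Banach space, we keep Grivaux's full conclusion and also make the orbit follow arbitrary targets of moderate growth at prescribed times, such as $t_j\approx j^a$ with $a>3/2$. The constants do not depend on the space, the architecture or the targets. On many classical function spaces we determine exactly which times can be prescribed. We do the same for continuous generators on all the spaces of [19, Theorem 2.2].

As an application, $O(n^a)$ iterates of one network approximate a given compact set as well as the best $n$ functions do, up to an error $O(\exp(-n^c))$. On $L^p$ and $C([0,1]^m)$, $O(n\log n)$ iterates suffice, up to any prescribed negative power of $n$.

### 1.1 Architectures and Schedules

**Definition 1.1 (Universal Approximator).** As in [19], an architecture $\mathcal F$ on a function space $\mathcal X$ determines a non-empty set $\mathcal{NN}^{\mathcal F}\subseteq\mathcal X$ of networks. It is a *universal approximator* if this set is dense. Our results use no other structure, so any subset may play the role of $\mathcal{NN}^{\mathcal F}$.

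**Definition 1.2 (Schedule).** A *schedule* is a sequence of integers $0=t_0<t_1<t_2<\cdots$. It is *$\alpha$-sparse* if $t_j-t_{j-1}\ge t_j^\alpha$ for all $j\geq1$. We write $\gamma_j\triangleq\min_{i\ge j}(t_i-t_{i-1})$.

**Remark 1.3 (Conventions).** Scalars are real or complex, operators are bounded and linear, $0\in\mathbb N$, and $\operatorname{Orb}(\sigma,T)\triangleq\{T^t\sigma:t\in\mathbb N\}$.

We denote the 2-summing norm by $\pi_2$. It is an ideal norm that dominates the operator norm, agrees with it on rank-one operators, and equals the Hilbert–Schmidt norm between Hilbert spaces. A 2-summing operator on a subspace extends to the whole space, with the same target space and the same $\pi_2$ norm. See [11, Chapters 2 and 4].

### 1.2 Organization of Paper

Section 2 contains the two main theorems, their proofs and the resulting rates. Section 3 shows which restrictions on the schedule are necessary. The analytic estimates are in Appendix A.

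## 2 Scheduled Universal Approximation via Dynamical Systems

Prescribed orbits were studied on Hilbert space by Halperin, Kitai and Rosenthal [15], and on Banach spaces by Grivaux [13]. Albanese [1] extended Grivaux's theorem to Fréchet spaces with a continuous norm, and Schenke and Shkarin [23] showed that such a norm is necessary. These results do not bound the visiting times.

The closest quantitative results that we know are those of Christensen, Hasannasab and Steidl [8, 9]. They approximate certain sequences by suborbits of explicit operators. There the times are computed from the sequence, and the orbit is not confined to a given set. The notions studied in [4, 6, 14] measure how often an orbit visits each fixed open set, and do not assign targets to times.

### 2.1 Scheduled Orbits

**Theorem 2.1 (Arbitrary Banach Spaces).** For every $\alpha\in(1/3,1)$ and $\eta>0$ there are $c=c(\alpha)\in(0,1)$ and $t_*=t_*(\alpha,\eta)$ with the following property. Let $\mathcal X$ be a separable infinite-dimensional Banach space, and let $\mathcal F$ be an architecture with $\mathcal{NN}^{\mathcal F}\ne\{0\}$. The following are equivalent.

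(i) $\mathcal F$ is a universal approximator.

(ii) Let $\sigma\in\mathcal{NN}^{\mathcal F}$ be non-zero, let $(t_j)$ be an $\alpha$-sparse schedule with $t_1>t_*$, and let $y_j\in\mathcal X$ satisfy $\|y_j\|\le\|\sigma\|\exp(t_j^c)$. Then there is an invertible operator $T$ with $\pi_2(T-I)\le\eta$ such that $\operatorname{Orb}(\sigma,T)$ is dense in $\mathcal X$, is contained in $\mathcal{NN}^{\mathcal F}$, and
$$\|T^{t_j}\sigma-y_j\|\le\|\sigma\|\exp(-t_j^c)\qquad(\forall j\ge1).\tag{2.1}$$

Moreover, $\operatorname{Orb}(\sigma,T)$ can be made equal to any countable, dense, linearly independent set $D$ containing $\sigma$.

**Theorem 2.2 (Classical Spaces).** Let $\mathcal X$ be a separable infinite-dimensional Banach space isomorphic to $c_0(\mathcal X)$, or to $\ell_p(\mathcal X)$ for some $1\le p<\infty$. Let $\mathcal F$ be a universal approximator, let $\sigma\in\mathcal{NN}^{\mathcal F}$ be non-zero, and let $(t_j)$ be a schedule. The following are equivalent.

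(i) $t_j-t_{j-1}\to\infty$.

(ii) For every bounded sequence $(y_j)$ there is an operator $T$ such that $\operatorname{Orb}(\sigma,T)$ is dense in $\mathcal X$, is contained in $\mathcal{NN}^{\mathcal F}$, and $\|T^{t_j}\sigma-y_j\|\to0$.

Moreover, under (i) the error can be made $O(e^{-\gamma_j})$, with $\operatorname{Orb}(\sigma,T)$ equal to any set $D$ as in Theorem 2.1.

**Remark 2.3.** Theorem 2.2 applies to $\ell_p$ and $L^p(\mathbb R^m)$ for $1\le p<\infty$, and to $C([0,1]^m)$; for the last space see [2, Section 4.4].

One cannot obtain these theorems by first matching the targets and then applying Grivaux's theorem. Conjugation by an isomorphism $H$ displaces the targets by $(H-I)y_j$, which need not tend to zero. We therefore build $H$ and the orbit together, correcting each target by the part of $H$ already known.

Several ingredients are borrowed. The back-and-forth argument with small finite-rank perturbations comes from [13, 23]. The series in the proof of Theorem 2.2 is Rolewicz's [22]. Shift-like perturbations of the identity on arbitrary spaces go back to [3, 5], and translations on Hilbert spaces of slowly growing entire functions to [7]. Placing Hilbert–Schmidt operators in a Banach space by Dvoretzky's theorem is classical [11, Chapter 19].

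**Definition 2.4 (Scheme).** Let $\mathcal X$, $D$ and $\sigma$ be as in Theorem 2.1, with $\|\sigma\|=1$. For $l\ge l_0\geq1$, fix:

- increasing finite sets $I_l$ with union $\mathbb N$;
- pairwise disjoint sets $\Theta_l\subseteq I_l$, with $0\in\Theta_{l_0}$;
- targets $y_t$, for $t\in\bigcup_l\Theta_l$, such that $y_0=\sigma$ and each element of $D$ occurs infinitely often;
- numbers $\delta_l>0$ with $\Delta_l\triangleq\sum_{i\ge l}2^i\delta_i\le1/2$.

A *scheme* is a rule that at stage $l$ receives an operator $H_{l-1}$ with $\|H_{l-1}-I\|\le1/2$. Using only the operators received so far, it returns vectors $x_t^l$ for $t\in I_l$. For every sequence of inputs, it must satisfy:

(S1) $\|x_t^l-x_t^{l-1}\|\le\delta_l$ for $l>l_0$ and $t\in I_{l-1}$;

(S2) $\|x_t^l-H_{l-1}y_t\|\le\delta_l$ for $t\in\Theta_l$;

(S3) the limits $x_t\triangleq\lim_lx_t^l$ satisfy $x_{t+1}=T_0x_t$ for some operator $T_0$.

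**Lemma 2.5.** The inputs of a scheme can be chosen to converge to an operator $H$, with $\|H-I\|\le1/2$, such that $T\triangleq H^{-1}T_0H$ satisfies $\operatorname{Orb}(\sigma,T)=D$ and
$$\|T^t\sigma-y_t\|\le2\Delta_l(1+\|y_t\|)\qquad(\forall t\in\Theta_l).$$

**Proof.** For a finite linearly independent set $G$, put
$$\kappa(G)\triangleq\sum_{f\in G}\operatorname{dist}\big(f,\operatorname{span}(G\setminus\{f\})\big)^{-1}.$$
By the Hahn–Banach theorem, $G$ has biorthogonal functionals whose norms sum to $\kappa(G)$.

We construct increasing sets $J_l\subseteq I_l$, distinct vectors $\sigma_t\in D$ for $t\in J_l$, and operators $H_l$. With $G_l\triangleq\{\sigma_t:t\in J_l\}$, they will satisfy
$$H_l\sigma_t=x_t^l\quad(t\in J_l),\qquad\kappa(G_l)\le2^l,\qquad\|H_l-H_{l-1}\|\le2^l\delta_l.\tag{2.2}$$
Start with $J_{l_0-1}=\emptyset$ and $H_{l_0-1}=I$. At stage $l$, call a pair $(t,f)\in(I_l\setminus J_{l-1})\times(D\setminus G_{l-1})$ *admissible* if
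$$\|x_t^l-H_{l-1}f\|\le\delta_l\quad\text{and}\quad\kappa(G_{l-1}\cup\{f\})\le2^l.$$
To adjoin this pair means to add $t$ to $J_{l-1}$ and set $\sigma_t=f$. At stage $l_0$ adjoin $(0,\sigma)$, which is admissible by (S2).

List the requirements "$t$ is used" ($t\in\mathbb N$) and "$f$ is used" ($f\in D$) in one sequence. At each later stage, adjoin an admissible pair meeting the first unmet requirement, if there is one, and otherwise adjoin nothing. At every stage, take functionals $\xi_t$ biorthogonal to $G_l$ as above and set
$$H_l\triangleq H_{l-1}+\sum_{t\in J_l}\xi_t(\cdot)\,(x_t^l-H_{l-1}\sigma_t).$$
Then (2.2) follows from (S1) and admissibility. Thus $H_l\to H$ with $\|H-H_{l-1}\|\le\Delta_l$, and $H\sigma_t=x_t$ for every used $t$. By (S1) and (S2),
$$\|x_t-Hy_t\|\le\Delta_l(1+\|y_t\|)\qquad(t\in\Theta_l).\tag{2.3}$$
The closure of the orbit $(x_t)$ therefore contains the dense set $H(D)$. In particular $(x_t)$ is linearly independent, since a linearly dependent orbit spans a finite-dimensional space.

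Suppose some requirement is never met, and consider the first one. Then $J_l=J$ and $G_l=G$ for all large $l$.

If the requirement concerns $f\in D$, there are arbitrarily large $l$ with some $t\in\Theta_l\setminus J$ such that $y_t=f$. By (S2), $(t,f)$ is admissible once $2^l\ge\kappa(G\cup\{f\})$. This is a contradiction.

If it concerns $t\in\mathbb N$, choose for large $l$ a vector $f_l\in D$ within $\delta_l/2$ of $H_{l-1}^{-1}x_t^l$. Then $f_l\to H^{-1}x_t\notin\operatorname{span}G$. Hence $f_l\notin G$ for large $l$, and $\kappa(G\cup\{f_l\})$ stays bounded. So $(t,f_l)$ is eventually admissible, again a contradiction.

Thus $t\mapsto\sigma_t=T^t\sigma$ is a bijection onto $D$. The estimate follows from (2.3) and $\|H^{-1}\|\le2$. $\square$

**Proof of Theorem 2.1.** Clearly (ii) implies (i). Under (i), $\mathcal{NN}^{\mathcal F}$ contains a countable, dense, linearly independent set containing $\sigma$. Indeed, as in [19], choose a network in each member of a countable base, outside the span of $\sigma$ and the earlier choices. It thus suffices to treat a given set $D$. By scaling, assume $\|\sigma\|=1$.

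We will take $T_0=e^A$. The times are divided into batches, and each batch has a copy of the polynomials on which $A$ acts by differentiation. A translated entire function travels through this copy, and its values at fixed points release the targets.

*Step 1: Parameters and times.* Fix an integer $q\ge3$ with $\alpha(3q/2+7)>q/2+9$. Put $\Lambda\triangleq3q/2+7$, $b\triangleq2q+6$, $c\triangleq1/(2b\Lambda)$, and
$$M_k\triangleq4^k,\quad r_k\triangleq2^k,\quad n_k\triangleq M_k^q,\quad d_k\triangleq M_k^{q+3},\quad w_k\triangleq M_k^{q+4},\quad L_k\triangleq M_k^\Lambda,\quad\lambda_k\triangleq M_kL_k.\tag{2.4}$$
Constants $C$ depend only on $q$. The integer $k_0$ is large in terms of $q$ and $\eta$, and $t_*\triangleq L_{k_0}$.

Let $\Theta$ consist of the times $t_j$, $j\ge0$, and the midpoints $\lfloor(t_j+t_{j+1})/2\rfloor$, $j\ge1$. Distinct $s,t\in\Theta$ satisfy $|s-t|\ge\frac13\max(s,t)^\alpha$. Index the targets by their times and put $y_0\triangleq\sigma$. At the midpoints, place each element of $D$ infinitely often, slowly enough that $\|y_t\|\le\exp(t^c)$ on $\Theta$.

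Define $B_{k_0}\triangleq\{0\}$ and $B_k\triangleq\Theta\cap(L_{k-1},L_k]$ for $k>k_0$. Sums over $k$ below run over the $k\geq k_0$ with $B_k\neq\emptyset$. Let
$$Q_k\triangleq\{-\tau/\lambda_k:\tau\in B_k\}\subseteq[-1/M_k,0].$$
Call $u\in\mathbb R$ *$k$-regular* if $u\ge-1/M_k$ and either $u=0$ or $|u|\ge M_k/n_k$. Call $t\ge0$ *$k$-good* if all points of $t/\lambda_k+Q_k$ are $k$-regular. By the choice of $q$,
$$\lambda_kM_k/n_k=M_k^{q/2+9}\le\tfrac13L_{k-1}^\alpha\qquad(k\ge k_0).$$
Hence each $t\in\Theta$ is $k$-good for every $k$. Also, for $k>k_0$, each $t\in[0,L_{k-1}/2]$ is $k$-good.

The data of the scheme are $l_0\triangleq k_0$, $\delta_l\triangleq e^{-M_l/5}$, and
$$I_l\triangleq(\Theta\cap[0,L_{bl}])\cup(\mathbb N\cap[0,L_l/2]).$$
We take $\Theta_{k_0}\triangleq\Theta\cap[0,L_{bk_0}]$ and $\Theta_l\triangleq\Theta\cap(L_{b(l-1)},L_{bl}]$ for $l>k_0$. At stage $l$, set $y'_\tau\triangleq H_{l-1}y_\tau$ for $\tau\in\Theta_l$. Note that $\|y'_\tau\|\le2e^{\sqrt{M_k}}$ for $\tau\in B_k$.

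*Step 2: A model operator.* Let $Z$ be the algebraic direct sum of one copy of the polynomials for each non-empty batch. Split the $k$-th copy into Hilbert spaces $P_{k,l}$, $l\ge k$, as follows. The space $P_{k,k}$ consists of the polynomials of degree less than $d_k$, with norm
$$|h|_{Q_k}^2\triangleq\int_{\mathbb R}|h(x)|^2e^{-2w_k\operatorname{dist}(x,Q_k)}dx.\tag{2.5}$$
For $l>k$, the space $P_{k,l}$ has orthonormal basis
$$z^m/a_{k,m}\quad(d_{l-1}\le m<d_l),\qquad a_{k,m}\triangleq\prod_{i=d_k+1}^m(i/d_k)^{5/3}.$$
Let $Z_l$ be the Hilbert sum of the $P_{k,l}$ with $k\le l$. Write $Z_{<l}$ and $Z_{\le l}$ for the corresponding sums of these blocks. Define $\partial:Z\to Z$ and $Y:Z\to\mathcal X$ on the $k$-th copy by
$$\partial h\triangleq h'/\lambda_k,\qquad Yh\triangleq\frac{e^{-M_k/4}}{\lambda_k}\sum_{\tau\in B_k}h(-\tau/\lambda_k)\,y'_\tau.$$
Then $\partial Z_l\subseteq Z_{l-1}\oplus Z_l$, where $Z_{k_0-1}=\{0\}$, and $\partial^{d_l}=0$ on $Z_{\le l}$. We claim that
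$$\|\partial|_{Z_l}\|_{HS}+\pi_2(Y|_{Z_l})\le Cl4^{-l}.\tag{2.6}$$

By Lemma A.2, the Hilbert–Schmidt norm of $\partial$ on $P_{l,l}$ is at most $C(w_l\log w_l)^{3/2}/\lambda_l\le C4^{-l}$. For $m\ge d_k$, the derivative of $z^m/a_{k,m}$ has norm at most $d_k(d_k/m)^{2/3}$; when $m=d_k$ this uses Lemma A.2(iii). So for $k<l$ the Hilbert–Schmidt norm on $P_{k,l}$ is at most
$$2\lambda_k^{-1}d_k^{3/2}(d_k/d_{l-1})^{1/6}\le C4^{-l}.$$
Evaluation at a point of $Q_k$ has norm at most $w_k$ on $P_{k,k}$, by Lemma A.2(i). It has norm at most $2^{-d_{l-1}}$ on $P_{k,l}$ for $l>k$. Since $|B_k|\le\lambda_k$, we get $\pi_2(Y|_{P_{k,l}})\le C4^{-l}$. Summing over $k$ proves (2.6).

*Step 3: Transfer to $\mathcal X$.* We define a linear map $U:Z\to\mathcal X$ one block at a time, together with finite-rank operators $A_l$. At stage $l$, let
$$E_l\triangleq U(Z_{<l})+\operatorname{span}\{y'_\tau:\tau\in\Theta,\ \tau\le L_{bl}\}.$$
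Lemma A.4 gives a contraction $U:Z_l\to\bigcap_{i<l}\ker A_i$, and then an operator $A_l$ with
$$A_l|_{E_l}=0,\qquad A_lU=U\partial+Y\ \text{ on }Z_l,\qquad A_l(\mathcal X)=A_lU(Z_l).$$
By (2.6), $\pi_2(A_l)\le Cl4^{-l}$. Hence $A\triangleq\sum_lA_l$ satisfies $\pi_2(A)\le\min(1,\eta/6)$ when $k_0$ is large. Since $A_i$ vanishes on $U(Z_l)$ for $i\ne l$,
$$AU=U\partial+Y\quad\text{on }Z.\tag{2.7}$$

On $E_l$ we have $A=\sum_{i<l}A_i$, so $A(E_l)\subseteq AU(Z_{<l})\subseteq E_l$. In particular, all powers of $A$ on $E_l$ are known at stage $l$, and $A(E_{k_0})=\{0\}$.

As $Y(Z_{\le l})\subseteq E_l$, equation (2.7) gives
$$A^{d_l}(E_{l+1})\subseteq A^{d_l}U(Z_{\le l})\subseteq E_l.$$
By induction, $A^{2d_{l-1}}$ vanishes on $E_l$ for $l>k_0$. If $k>b(l-1)$, then $r_k\ge2d_{l-1}$. Therefore
$$A^{r_k}y'_\tau=0\qquad(\tau\in B_k).\tag{2.8}$$

*Step 4: The orbit.* Let $\psi_k$ be the function of Lemma A.1. For real $t\ge0$, set
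$$h_{k,t}(z)\triangleq e^{M_k/4}\psi_k^{(r_k)}(t/\lambda_k+z).$$
Let $h_{k,t}^l$ be the part of its Taylor series lying in $P_{k,l}$. Since $a_{k,m}\le(m/d_k)^{5m/3}$ and $d_{l-1}\ge M_l/4$, Lemma A.3 gives
$$\|h_{k,t}^l\|\le5\exp\big(-M_l/4-(t/\lambda_k)^{1/8}\big)\quad\text{if }l>k\text{ or }t\text{ is }k\text{-good}.\tag{2.9}$$
Define
$$v_k(t)\triangleq\sum_{\tau\in B_k}\sum_{i=0}^{r_k-1}\lambda_k^i\,\psi_k^{(r_k-1-i)}\Big(\frac{t-\tau}{\lambda_k}\Big)A^iy'_\tau,\qquad u_k(t)\triangleq v_k(t)+\sum_{l\ge k}Uh_{k,t}^l.$$
Apply (A.2) at $z=0$. Since $|B_k|r_k\lambda_k^{r_k}e^{\sqrt{M_k}}=e^{o(M_k)}$, we obtain
$$\|v_k(t)-1_{\{t\in B_k\}}y'_t\|\le\exp\big(-M_k/4-(t/\lambda_k)^{1/8}\big)\quad\text{if }t\text{ is }k\text{-good}.\tag{2.10}$$

We check that $\dot u_k=Au_k$. By (2.8),
$$\dot v_k(t)-Av_k(t)=\lambda_k^{-1}\sum_{\tau\in B_k}\psi_k^{(r_k)}\big((t-\tau)/\lambda_k\big)y'_\tau.\tag{2.11}$$
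Let $g_l(t)\triangleq\sum_{i=k}^lh_{k,t}^i$. Then $\dot g_l-\partial g_l$ is the image under $\partial$ of the Taylor term of degree $d_l$. By (2.6) and (2.9), it tends to zero uniformly in $t$. By Lemma A.3(i), $Yg_l$ converges uniformly to the right side of (2.11).

It follows from (2.7) that $(\frac{d}{dt}-A)(v_k+Ug_l)\to0$ uniformly. Since $v_k+Ug_l\to u_k$ uniformly, $u_k(t)=e^{tA}u_k(0)$.

Each $t\in\mathbb N$ is $k$-good for all large $k$. So $x_t\triangleq\sum_ku_k(t)$ converges by (2.9) and (2.10), and $x_{t+1}=e^Ax_t$.

*Step 5: The scheme.* At stage $l$, return the already determined vectors
$$x_t^l\triangleq\sum_{k\le bl}v_k(t)+\sum_{k\le i\le l}Uh_{k,t}^i\qquad(t\in I_l).$$
They converge to $x_t$, which gives (S3).

If $t\in I_{l-1}$, then $t$ is $k$-good for all $k\ge l$, and $t\notin B_k$ for $k>b(l-1)$. Thus (2.9) and (2.10) give $\|x_t^l-x_t^{l-1}\|\le Cle^{-M_l/4}\le\delta_l$. This is (S1).

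For $t\in\Theta_l$, the same estimates give
$$\|x_t^l-y'_t\|\le C\sum_k\exp\big(-M_k/4-(t/\lambda_k)^{1/8}\big).$$
The terms with $k\ge l$ sum to at most $Ce^{-M_l/4}$. Terms with $k<l$ occur only when $l>k_0$. Then $t>L_{l-1}^b$ and $\lambda_k\le L_{l-1}^2$, so $(t/\lambda_k)^{1/8}\ge M_{l-1}=M_l/4$. These terms also sum to at most $Ce^{-M_l/4}$, which proves (S2).

Lemma 2.5 now gives an invertible operator $T=H^{-1}e^AH$ with orbit $D$, and $\pi_2(T-I)\le6\pi_2(A)\le\eta$. For $t\in\Theta_l$ we have $t^c\le\sqrt{M_l}$. Hence
$$\|T^t\sigma-y_t\|\le4\Delta_le^{\sqrt{M_l}}\le e^{-\sqrt{M_l}}\le\exp(-t^c).\qquad\square$$

**Proof of Theorem 2.2.** That (ii) implies (i) follows from Proposition 3.1(i). Assume (i), and fix $D$ as before. We write the proof for $\ell_p$; the case of $c_0$ is identical.

Replacing $\mathcal X$ by the isomorphic space $\ell_p(\mathcal X)$, we may assume that $\mathcal X$ is isometric to $\ell_p(\mathcal X)$ and to every finite sum $\ell_p^m(\mathcal X)$. Identify $\mathcal X$ with $\ell_p(\mathcal X)$, and scale so that $\|\sigma\|=1$.

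Fix a large $j_0$. The targets with $j<j_0$ affect only the constant in the error bound. Let $0=\tau_0<\tau_1<\cdots$ enumerate the set $\Theta$ consisting of $0$, the $t_j$ with $j\ge j_0$, and the rounded midpoints between these $t_j$. Define
$$\operatorname{lev}(\tau_i)\triangleq\min_{i'\ge\max(i,1)}(\tau_{i'}-\tau_{i'-1}).$$
This function is non-decreasing and tends to infinity, and $\operatorname{lev}(t_j)\ge\lfloor\gamma_j/2\rfloor$ for $j\geq j_0$. Set $l_0\triangleq\operatorname{lev}(0)$ and
$$\Theta_l\triangleq\operatorname{lev}^{-1}(l),\qquad I_l\triangleq\bigcup_{i\le l}\Theta_i\cup(\mathbb N\cap[0,l/4]),\qquad\delta_l\triangleq8\cdot32^{1-l}.$$
Assign $\sigma$ to time $0$, and each element of $D$ to infinitely many midpoints. For large $j_0$ we have $\Delta_{l_0}\le1/2$, and we can arrange that $\|y_\tau\|\le2^{\operatorname{lev}(\tau)}$ on $\Theta$.

We divide the coordinates of $\ell_p(\mathcal X)$ into consecutive non-empty finite blocks. Let $\Pi_l$ be the projection onto the first $l$ blocks. The first $l_0-1$ blocks are singletons. At stage $l$, choose the $l$-th block so long that
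$$y'_\tau\triangleq\Pi_lH_{l-1}y_\tau\quad\text{satisfies}\quad\|y'_\tau-H_{l-1}y_\tau\|\le32^{-l}\qquad(\tau\in\Theta_l).$$
As each block is chosen, identify it isometrically with $\mathcal X$. For $m\in\mathbb Z$, let $S_m$ be the resulting shift by $m$ blocks, which is forward for $m\ge0$ and backward for $m<0$. With $R\triangleq4\cdot32^4$, put $T_0\triangleq RS_{-1}$ and
$$x_t\triangleq\sum_{\tau\in\Theta}R^{t-\tau}S_{\tau-t}y'_\tau,\qquad x_t^l\triangleq\sum_{\operatorname{lev}(\tau)\le l}R^{t-\tau}\Pi_lS_{\tau-t}y'_\tau.$$
The first series converges, $T_0x_t=x_{t+1}$, and $x_t^l$ is known at stage $l$.

Let $t\in I_l$. The terms indexed by $\tau$ in the two sums differ only if $\operatorname{lev}(\tau)>l$ or $\tau-t+\operatorname{lev}(\tau)>l$. For such $\tau$,
$$\tau-t\ge\max\big(l/4,\operatorname{lev}(\tau)/2\big).$$
Indeed, if $t\in\Theta$ has level at most $l$, then $\tau>t$, so $\tau-t\ge\operatorname{lev}(\tau)$ and $\tau-t>l/2$. If $t\le l/4$, then $\tau>0$, so $\tau\ge\operatorname{lev}(\tau)$ and $\tau>l/2$, and therefore $\tau-t\ge\tau/2$. Consequently
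$$\|x_t-x_t^l\|\le\sum_{m\ge l/4}2(4/R)^m\le4\cdot32^{-l}.$$
This gives (S1) and (S3).

Now let $t\in\Theta_l$. The terms of $x_t$ with $\tau<t$ vanish, because $t-\tau\ge\operatorname{lev}(\tau)$. Those with $\tau>t$ have $\tau-t\ge\operatorname{lev}(\tau)\ge l$, and their norms sum to at most $4\cdot32^{-l}$. Hence $\|x_t^l-H_{l-1}y_t\|\le9\cdot32^{-l}$, which gives (S2).

Lemma 2.5 yields an operator with orbit $D$. Its error at time $t_j$ is $O(16^{-\lfloor\gamma_j/2\rfloor})=O(e^{-\gamma_j})$. $\square$

### 2.2 Non-Linear Spaces and Approximation Rates

For continuous generators, the characterization holds under the original hypothesis of [19, Theorem 2.2].

**Corollary 2.6.** Let $\mathcal X$ be a separable metric space homeomorphic to an infinite-dimensional Banach space. Let $\mathcal F$ be a universal approximator and $\sigma\in\mathcal{NN}^{\mathcal F}$. For a schedule $(t_j)$, the following are equivalent.

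(i) $t_j-t_{j-1}\to\infty$.

(ii) For every relatively compact sequence $(y_j)$ there is $\phi\in C(\mathcal X;\mathcal X)$ such that $\operatorname{Orb}(\sigma,\phi)$ is dense, is contained in $\mathcal{NN}^{\mathcal F}$, and $\operatorname{dist}(\phi^{t_j}(\sigma),y_j)\to0$.

**Proof.** All separable infinite-dimensional Banach spaces are homeomorphic [17]. So there is a homeomorphism $\Phi:\mathcal X\to\ell_2$, and after a translation $\Phi(\sigma)\ne0$. Under (i), apply Theorem 2.2 to $\Phi(\mathcal{NN}^{\mathcal F})$ and the targets $\Phi(y_j)$, and put $\phi\triangleq\Phi^{-1}\circ T\circ\Phi$. The errors tend to zero because $\Phi^{-1}$ is continuous and the targets lie in a compact set. The converse is Proposition 3.1(i). $\square$

For a non-empty bounded subset $K$ of a Banach space, define
$$\varepsilon_n(K)\triangleq\inf_{f_1,\dots,f_n\in\mathcal X}\ \sup_{f\in K}\min_{i}\|f-f_i\|,\qquad\mathcal E_N(K)\triangleq\sup_{f\in K}\min_{0\le t<N}\|f-T^t\sigma\|.$$
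Every orbit satisfies $\mathcal E_N(K)\ge\varepsilon_N(K)$. The next result gives bounds in the other direction.

**Corollary 2.7 (Entropy Rates).** Let $\mathcal F$ be a universal approximator on a separable infinite-dimensional Banach space $\mathcal X$. Let $\sigma\in\mathcal{NN}^{\mathcal F}$ be non-zero, and let $K\subseteq\mathcal X$ be non-empty and bounded. Each of the following holds, for all $n\geq1$, with some constant $C$ and some operator $T$ for which $\operatorname{Orb}(\sigma,T)$ is dense and contained in $\mathcal{NN}^{\mathcal F}$.

(i) Given $a>3/2$, there is $c>0$ such that
$$\mathcal E_N(K)\le\varepsilon_n(K)+Ce^{-n^c}\qquad\text{whenever }N\ge Cn^a.$$

(ii) If $\mathcal X$ is as in Theorem 2.2, and $g$ is a non-decreasing unbounded sequence of positive integers, then
$$\mathcal E_N(K)\le\varepsilon_n(K)+Ce^{-g(n)}\qquad\text{whenever }N\ge4n\,g(4n).$$

**Proof.** In case (i), put $g(n)\triangleq n$. For each $i\ge0$, choose points $y_j$, $2^i\le j<2^{i+1}$, that approximate $K$ within $\varepsilon_{2^i}(K)+e^{-g(2^i)}$. We may take each of them within that distance of $K$, so $(y_j)$ is bounded. Given $n$, the group with $n\le2^i<2n$ has indices $n\le j<4n$.

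For (i), apply Theorem 2.1 with $1/3<\alpha<1-1/a$ and $t_j\triangleq\lfloor(j+j_0)^a\rfloor$ for $j\geq1$, where $j_0$ is large. For (ii), apply Theorem 2.2 with $t_j\triangleq g(1)+\dots+g(j)$. $\square$

**Example 2.8.** Let $K\subseteq C([0,1]^m)$ be the unit ball of the Hölder class of order $s>0$. Then $\varepsilon_n(K)\asymp(\log n)^{-s/m}$ by [18]. Every universal architecture therefore contains a dense linear orbit, starting at any chosen non-zero network, with $\mathcal E_N(K)\asymp(\log N)^{-s/m}$. No choice of $N$ functions has a better order.

## 3 A Converse to the Scheduling Theorems

The following obstructions explain the hypotheses of Section 2. The first two are elementary, and the third follows from classical growth estimates.

**Proposition 3.1.** Let $(t_j)$ be a schedule.

(i) Let $\mathcal X$ be a metric space with at least two points, let $\sigma\in\mathcal X$, and suppose $t_j-t_{j-1}\not\to\infty$. There is a two-valued sequence $(y_j)$ for which no continuous $\phi$ satisfies $\operatorname{dist}(\phi^{t_j}(\sigma),y_j)\to0$.

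Next, let $\sigma$ have a dense orbit under an operator $T$ on an infinite-dimensional Banach space. Let $y_j=0$ for even $j$ and $y_j=\sigma$ for odd $j$, and suppose $T^{t_j}\sigma-y_j\to0$. Then:

(ii) $\|T^{t_j}\sigma-y_j\|\ge\frac12\|\sigma\|\,\|T\|^{-(t_{j+1}-t_j)}$ for all large even $j$.

(iii) If $T-I$ is 2-summing, then $t_j/j^{3/2}\to\infty$.

**Proof.** (i) Some gap $g$ occurs at infinitely many disjoint pairs $(j,j+1)$. Fix $\sigma'\ne\sigma$. Assign the targets $(\sigma,\sigma)$ and $(\sigma,\sigma')$ alternately to these pairs, and $\sigma$ elsewhere. Continuity would force $\phi^g(\sigma)$ to equal both $\sigma$ and $\sigma'$.

(ii) Apply $T^{t_{j+1}-t_j}$ to $T^{t_j}\sigma$.

(iii) Let $W\triangleq T-I$, complexified if necessary. The square of a 2-summing operator is compact [11], so every non-zero spectral value of $W$ is an eigenvalue of $W^*$. An eigenfunctional $\xi$ would make the sequence $|\xi(T^t\sigma)|$ monotone, contradicting density. Hence $W$ is quasinilpotent.

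By Pietsch's factorization, $W=W_1W_2$ through a Hilbert space, with $W_2$ 2-summing. Then $V\triangleq(W_2W_1)^2$ is quasinilpotent and of trace class, so $\det(I-zV)=1$. By [12, Theorem V.5.1], its singular values $s_m$ satisfy
$$\|(I-zV)^{-1}\|\le\prod_m(1+|z|s_m)=e^{o(|z|)}.$$
Cauchy's estimates give $\|W^m\|^{1/m}=o(m^{-1/2})$. The same holds for $A\triangleq\log T$, which is $W$ times an operator commuting with $W$.

Choose a bounded real-linear functional $\xi:\mathcal X\to\mathbb R$ with $\xi(\sigma)=1$, and set
$$F(z)\triangleq-\tfrac12+\sum_{m\geq0}\xi(A^m\sigma)z^m/m!.$$
Then $\log\max_{|z|\le R}|F(z)|=o(R^{2/3})$. Since $F(t)=\xi(T^t\sigma)-\frac12$ for $t\in\mathbb N$, the function $F$ has a zero in $(t_j,t_{j+1})$ for all large $j$. Jensen's formula gives $j=o(t_j^{2/3})$. $\square$

By (ii), the error in Theorem 2.2 is optimal up to the constant in the exponent whenever the gaps are non-decreasing with bounded consecutive ratios. By (iii), Theorem 2.1 fails at $\alpha=1/3$ on every space, because $\lfloor(j+j_0)^{3/2}\rfloor$ is $1/3$-sparse for large $j_0$.

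## 4 Conclusion

Theorem 2.1 adds prescribed targets, prescribed times and an error bound to the characterization in [19] and to Grivaux's theorem, with no additional hypothesis on the Banach space. Theorem 2.2 and Corollary 2.6 identify all possible schedules for linear generators on classical spaces and for continuous generators. Corollary 2.7 converts these results into approximation rates.

We have not optimized $c$, and we do not decide whether $1/3$ can be lowered on every Banach space when $T-I$ is unrestricted. Our rates count iterations; they do not bound the sizes of the networks in the orbit.

## A Technical Lemmas

We use the parameters (2.4) without the index $k$. Thus $r=\sqrt M$, $n=M^q$, $d=M^3n$ and $w=M^4n$. Put $\rho\triangleq3/5$. Throughout, $k$ is sufficiently large in terms of $q$, and "regular" means $k$-regular.

**Lemma A.1.** There is an entire function $\psi$, real on $\mathbb R$, such that for all $0\le i\le r$ and $z\in\mathbb C$,
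$$|\psi^{(i)}(u+z)|\le\exp\big(CM^2n(1+|z|^\rho)-n|u|^\rho\big)\qquad(u\ge-1),\tag{A.1}$$
$$|g_u^{(i)}(z)|\le\exp\big(-M/2-|u|^{1/8}+w|z|/4\big)\qquad(u\text{ regular}),\tag{A.2}$$
where $g_u(z)\triangleq\psi(u+z)-1_{\{u=0\}}z^{r-1}/(r-1)!$.

**Proof.** *A cut-off.* The product $f(z)\triangleq\prod_{m\ge1}(1-z/m^{5/3})$ has order $\rho$ and finite type. By [21, Lectures 8 and 12], uniformly for $0\le\vartheta\le2\pi$,
$$\log|f(Re^{i\vartheta})|\le\Big(\frac{\pi\cos\rho(\vartheta-\pi)}{\sin\pi\rho}+o(1)\Big)R^\rho.$$
The coefficient is negative near the positive axis. Let $x_0$ maximize $|f|$ on $[0,\infty)$. For a large constant $\beta$, put
$$\omega(z)\triangleq1-\big(1-f(x_0+\beta z)^2/f(x_0)^2\big)^q.$$
Then $0\le\omega\le1$ on $[0,\infty)$, $\omega(z)=1+O(z^q)$ at zero, and $|\omega(z)|\le\exp(C(1+|z|^\rho))$ everywhere. Also $|\omega(z)|\le\exp(-|z|^\rho)$ on a set $\Gamma\triangleq\{|z|\ge1,\ |\arg z|\le\vartheta_0\}$ with $0<\vartheta_0<\pi/6$.

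*A peak.* Let $P$ be the Taylor polynomial of degree $10n$ of $\sin(nz)/(nz)$. Its error on $|z|\le2$ is at most $\sum_{m>10n}(2n)^m/m!\le2^{-n}$. Since $\log^+x\le x^\rho$, we also have $|P(z)|\le\exp(n+10n|z|^\rho)$.

Set $\theta\triangleq P\omega^{20n}$. Then $\theta(0)=1$. Moreover $|\theta(z)|\le\exp(-9n|z|^\rho)$ on $\Gamma$, and $|\theta(z)|\le\exp(Cn(1+|z|^\rho))$ everywhere. Consequently
$$|\theta(u+z)|\le\exp\big(Cn(1+|z|^\rho)-n|u|^\rho\big)\qquad(u\ge-1).\tag{A.3}$$
Indeed, the first bound applies if $u\ge2$ and $|z|\le u\sin\vartheta_0$. Otherwise $|u|\le C(1+|z|)$, and the second bound suffices.

We also have
$$|\theta(\zeta)|\le\frac{Ce^{Cn|\operatorname{Im}\zeta|}}{1+n|\zeta|}\qquad(\operatorname{Re}\zeta\ge-2/M,\ |\operatorname{Im}\zeta|\le1/M).\tag{A.4}$$
For $|\zeta|\ge2$ this holds because $\zeta\in\Gamma$. For $|\zeta|\le2$, use the approximation of the sine and the bound $|\omega(\zeta)|\le1+C/n+C|\operatorname{Im}\zeta|$.

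*Flattening the peak.* Define
$$\chi\triangleq1-(1-\theta^M)^M,\qquad\psi(z)\triangleq z^{r-1}\chi(z)/(r-1)!.$$
We have $|\chi|\le M|\theta|^M(1+|\theta|^M)^M$ and $|u+z|^{r-1}\le\exp(r|u|^\rho+r|z|^\rho)$. So (A.3) gives (A.1) for $i=0$. Cauchy's estimate on unit circles gives it for $i\le r$.

Since $r!\,w^re^{1/4}\le e^{M/4}$, Cauchy's estimate on circles of radius $1/w$ reduces (A.2) to
$$|g_u(z)|\le\exp\big(-3M/4-|u|^{1/8}+w|z|/4\big).\tag{A.5}$$

Suppose $|z|\ge1/M$. Then $w|z|/8$ exceeds $CM^2n(1+|z|^\rho)$, $|z|$ and $2M$. So (A.5) follows from (A.1), together with $n|u|^\rho\ge|u|^{1/8}-1$ and $|z|^{r-1}/(r-1)!\le e^{|z|}$.

If $|z|\le1/M$ and $u\ge M^4$, then (A.1) gives the stronger bound $\exp(-nu^\rho/2)$.

Finally, let $|z|\le1/M$ and $u\le M^4$. Then (A.4) applies to $\zeta\triangleq u+z$, and $|\zeta|^{r-1}\exp(|u|^{1/8})\le e^{M/8}$. It remains to show that
$$|\chi(\zeta)-1_{\{u=0\}}|\le\exp(-7M/8+w|z|/4).$$
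There are three cases.

- If $n|z|\ge M^{-3/2}$, then $w|z|\ge M^{5/2}$. By (A.4), $1+|\chi(\zeta)|\le\exp(CM^2(1+n|z|))\le\exp(-M+w|z|/4)$.
- If $n|z|<M^{-3/2}$ and $u\ne0$, then $n|\zeta|\ge M/2$. Hence $|\theta(\zeta)|\le1/e$ and $|\chi(\zeta)|\le2Me^{-M}$.
- If $n|z|<M^{-3/2}$ and $u=0$, Schwarz's lemma on the disc of radius $1/n$ gives $|\theta(z)-1|\le CM^{-3/2}$. Hence $|1-\theta(z)^M|\le1/e$ and $|\chi(z)-1|\le e^{-M}$. $\square$

**Lemma A.2.** Let $Q\subseteq[-1/M,0]$ be finite and non-empty, and define $|\cdot|_Q$ as in (2.5). Let $\mathcal P$ be the space of polynomials of degree less than $d$, with this norm. Then:

(i) $|h(x)|\le w|h|_Q$ for $h\in\mathcal P$ and $x\in Q$.

(ii) Differentiation on $\mathcal P$ has Hilbert–Schmidt norm at most $C(w\log w)^{3/2}$.

(iii) $|z^m|_Q\le\max(1,m/d)^m$ for all $m\ge1$.

**Proof.** Put $p(x)\triangleq w\operatorname{dist}(x,Q)$ and $W\triangleq w\log w$. We use Bernstein's growth inequality: a polynomial $F$ of degree at most $d$ satisfies $|F(x)|\le(2|x|)^d\max_{[-1,1]}|F|$ for real $|x|\ge1$.

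Let $0\ne h\in\mathcal P$, let $\mu\triangleq\max_{\mathbb R}|h|e^{-p}$, and fix $x_0\in\mathbb R$. The polynomial $F(z)\triangleq h(x_0+z)e^{-p(x_0)}/\mu$ satisfies $|F(x)|\le e^{w|x|}$ on $\mathbb R$. Using this for $|x|\le1$ and the growth inequality for $|x|\ge1$, we get $\log|F(x)|\le3w\log(1+|x|)$ on $\mathbb R$.

For $0<|y|\le1/2$, Poisson's inequality now gives
$$\log|F(x+iy)|\le\frac1\pi\int_{\mathbb R}\frac{\log|F(x+|y|v)|}{1+v^2}\,dv\le Cw\Big(|x|+|y|\log\frac1{|y|}\Big).$$
So $|F|\le C$ on the disc $|z|\le1/W$, and Cauchy's estimate gives $|h'(x_0)|e^{-p(x_0)}\le CW\mu$.

Thus $he^{-p}$ is $CW\mu$-Lipschitz, which implies $\mu\le CW^{1/2}|h|_Q$. This proves (i), and also
$$|h'(x)|e^{-p(x)}\le CW^{3/2}|h|_Q\qquad(x\in\mathbb R).$$
For $|x|\ge10$, the growth inequality applied to $h'$ improves this bound by the factor
$$e^{2w}(2|x|)^de^{-w(|x|-1)}\le e^{-|x|/4}.$$
For an orthonormal basis $(h_i)$ of $\mathcal P$, we have $\sum_i|h_i'(x)|^2=\sup_{|h|_Q\le1}|h'(x)|^2$. Multiplying by $e^{-2p(x)}$ and integrating proves (ii).

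For (iii), note that $p(x)\ge w|x|/2$ when $|x|\ge2/M$, and that $|x|^me^{-w|x|/4}\le(2m/w)^m$. Hence
$$|z^m|_Q^2\le\frac4M\Big(\frac2M\Big)^{2m}+\frac4w\Big(\frac{2m}w\Big)^{2m}\le\max(1,m/d)^{2m}.\qquad\square$$

**Lemma A.3.** Let $Q$ be as in Lemma A.2, let $s\ge0$, and write $h(z)\triangleq e^{M/4}\psi^{(r)}(s+z)=\sum_mh_mz^m$. Then:

(i) $|h_m|\le(d/m)^{5m/3}\exp(-m-s^{1/8})$ for $m\ge d$.

(ii) If every point of $s+Q$ is regular, then $\big|\sum_{m<d}h_mz^m\big|_Q\le5\exp(-M/4-s^{1/8})$.

**Proof.** Apply (A.1) and Cauchy's estimate on the circle of radius $e^2(m/d)^{5/3}$. This gives
$$|h_m|\le(d/m)^{5m/3}\exp\big(M/4-2m+Cm/M-ns^\rho\big),$$
which implies (i).

For real $x$, let $x'$ be a nearest point of $Q$. Apply (A.2) with $i=r$, $u=s+x'$ and $z=x-x'$. With $p$ as above, we get
$$|h(x)|e^{-p(x)}\le\exp\big(1-M/4-s^{1/8}-3p(x)/4\big).$$
Since $\int e^{-3p/2}\le1$, it follows that $|h|_Q\le e\cdot\exp(-M/4-s^{1/8})$. By (i) and Lemma A.2(iii), the terms of degree at least $d$ have total norm at most $2\exp(-d-s^{1/8})$. This proves (ii). $\square$

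**Lemma A.4.** Let $\mathcal X$ be an infinite-dimensional Banach space, $E$ a finite-dimensional subspace, and $\mathcal X_0$ a closed subspace of finite codimension. Let $Z$ be a finite-dimensional Hilbert space. There is a linear contraction $U:Z\to\mathcal X_0$ with the following property. For every operator $R:Z\to\mathcal X$ there is an operator $A:\mathcal X\to R(Z)$ such that
$$AU=R,\qquad A|_E=0,\qquad\pi_2(A)\le6\pi_2(R).$$

**Proof.** Choose finitely many norm-one functionals $\xi_i$ with $\max_i|\xi_i(f)|\ge\|f\|/2$ on $E$. Replace $\mathcal X_0$ by its intersection with their kernels. Then $\|x\|\le3\|f+x\|$ for $f\in E$ and $x\in\mathcal X_0$.

By Dvoretzky's theorem [11, Chapter 19], there is $U:Z\to\mathcal X_0$ with $\|h\|/2\le\|Uh\|\le\|h\|$. The map $f+Uh\mapsto Rh$ on $E\oplus U(Z)$ has 2-summing norm at most $6\pi_2(R)$. Extend it to $\mathcal X$ as in Remark 1.3. $\square$
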